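# Consistency of Controlled Least Squares Without Minimal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression in which the regressors are chosen by feedback, with no bound on their size, and the errors are i.i.d. with a known law of mean zero and finite positive variance. We determine the error laws for which consistent estimation of every parameter value forces the design matrix to diverge. Its diagonal entries must diverge if and only if the errors have finite Fisher information. With $p\ge2$ parameters, its smallest eigenvalue must diverge, at almost every parameter value, if and only if the errors have a positive density $f$ such that $\log f(x)+Kx^2/2$ is convex for some $K$. For all other laws, including the Laplace law and every bounded law, we construct a control under which least squares is strongly consistent at every parameter value while all but one of the eigenvalues stay below a prescribed constant. If the $q<p$ smallest eigenvalues may not exceed $\Lambda$, the minimax quadratic risk over sequential experiments is exactly $q/(K\Lambda)$, where $K$ is the least constant above.

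## 1 Introduction

Let $u_1,u_2,\ldots$ be i.i.d. errors with a known law $F$, of mean zero and variance $0<\sigma^2<\infty$, and let
$$y_n=x_n^T\beta+u_n,\qquad n\ge1,$$
where $\beta\in\mathbb R^p$ is unknown. A *control law* specifies each $x_n$ as a Borel function of $y_1,\ldots,y_{n-1}$ and of an auxiliary random variable independent of the errors. It may depend on $F$, but not on $\beta$. The design matrix $A_n=\sum_{i\le n}x_ix_i^T$ has eigenvalues $\lambda_1(A_n)\le\cdots\le\lambda_p(A_n)$ and diagonal entries $d^2_{n,t}$. The least squares estimate $b_n$ satisfies $b_n-\beta=A_n^{-1}\sum_{i\le n}x_iu_i$.

For nonrandom regressors, $b_n$ is consistent exactly when $\lambda_1(A_n)\to\infty$ (Drygas, 1976; Lai, Robbins and Wei, 1979). We call this condition *minimal excitation*. Lai and Wei (1982) showed that under feedback it is no longer sufficient. Our question is whether it remains necessary.

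The results we know of suggest that it does. For nonrandom designs and a positive error density with finite Fisher information, no estimator is consistent without it (Wu, 1981, building on Shepp, 1965). For normal errors and a normal prior it is necessary under every control law (Sternby, 1977; see also Liu and Li, 2019). Almudevar (2022) applies a stochastic contraction theorem to the controlled model of Christopeit and Helmes (1980), and states that in this model divergence of all the $d^2_{n,t}$ is necessary as well as sufficient for strong consistency.

In this paper we find the exact range of validity of these necessity statements. Section 2 contains the main results. Theorem 2.1 shows that the diagonal entries must diverge exactly when the Fisher information $I(F)$ is finite. In particular, the necessity statement of Almudevar (2022) needs a further hypothesis. Theorem 2.2 shows that, for $p\ge2$, minimal excitation is necessary at almost every $\beta$ exactly when the *largest observed* information $K(F)$ is finite. This is a much stronger requirement, which fails for Laplace errors and for all bounded errors.

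In Section 3 we compute the minimax risk under a bound on the $q<p$ smallest eigenvalues. It has the form of the Cramér–Rao bound, with $K(F)$ in place of $I(F)$. In Section 4 we show that neither the use of unbounded regressors nor the words "almost every" can be removed from Theorem 2.2.

The necessity halves of our theorems extend the arguments of Shepp, Wu and Sternby. The main contribution is the constructions that match them, and these draw on two earlier ideas. The example of Lai and Wei (1982) already makes the direction of a nearly singular design depend on past errors. Conditioning on ancillary statistics goes back to Fisher (1934) and Efron and Hinkley (1978), and Lane (2020) adapts designs to the observed information in order to gain efficiency at second order. Here such selection decides whether consistency is possible at all.

All proofs, with the lemmas they require, are in the appendices.

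## 2 Main Results

Write $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise. Define
$$K(F)=\inf\{K:\ F\text{ has a positive density }f\text{ with }\log f(x)+Kx^2/2\text{ convex}\},$$
with $\inf\emptyset=\infty$. For smooth positive $f$ this is $\sup_x\{-(\log f)''(x)\}$. A finite infimum $K$ is attained, and then
$$f(z+t)f(z-t)\ge f(z)^2e^{-Kt^2}\qquad\text{for all }z,t.\tag{2.1}$$
By Lemma C.1, $I(F)\le K(F)$, and finite equality holds only for normal laws.

Our errors satisfy the martingale conditions (E1) and (E2) of Almudevar (2022). The remaining conditions of that paper are as follows.

- **(E3)** $A_n$ is nonsingular from some index on.
- **(E4)** The matrices $A_n^{-1}\operatorname{diag}\big(g(d^2_{n,1}),\ldots,g(d^2_{n,p})\big)$ are bounded, for a nondecreasing $g$ with $\int^\infty g(x)^{-2}\,dx<\infty$.
- **(E5)** $d^2_{n,t}\to\infty$ for each $t$.

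An *estimator* is any sequence $\hat\beta_n$ of functions of $y_1,\ldots,y_n$ and the auxiliary variable. We begin with (E5).

**Theorem 2.1.** Let $p\ge1$.

(i) Suppose $I(F)<\infty$, and that under some control law an estimator is weakly consistent at every point of an open set $O$. Then for each $\beta\in O$ and each fixed $h\ne0$, $h^TA_nh\to\infty$ $P_\beta$-a.s. In particular, (E5) holds.

(ii) Suppose $I(F)=\infty$. There is a control law satisfying (E3) and (E4) such that, for every $\beta$,
$$\sum_{n\ge1}\|x_n\|^2<\infty\quad\text{and}\quad b_n\to\beta\qquad P_\beta\text{-a.s.}$$

For nonrandom designs, divergence in every fixed direction is the same as minimal excitation. Under feedback the poorly excited direction may be random, and the answer changes.

**Theorem 2.2.** Let $p\ge2$.

(i) Suppose $K(F)<\infty$, and that under some control law an estimator is weakly consistent at every point of a Borel set $O$. Then for Lebesgue almost every $\beta\in O$, $\lambda_1(A_n)\to\infty$ $P_\beta$-a.s.

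(ii) Suppose $K(F)=\infty$, and let $\Lambda>0$. There is a control law under which $A_n$ is nonsingular for $n\ge p$,
$$\lambda_{p-1}(A_n)\le\Lambda\qquad\text{for all }n,$$
and $b_n\to\beta$ $P_\beta$-a.s. for every $\beta$. The law of the process $(x_n,b_n-\beta)$ does not depend on $\beta$.

When $I(F)<\infty$, Theorem 2.1(i) shows that the index $p-1$ cannot be increased. The table lists some examples.

| Error law | $I(F)$ | $K(F)$ |
|---|---|---|
| Normal | $1/\sigma^2$ | $1/\sigma^2$ |
| Standard logistic | $1/3$ | $1/2$ |
| Student, $\nu>2$ | $(\nu+1)/(\nu+3)$ | $(\nu+1)/\nu$ |
| Laplace, $f(x)=e^{-\lvert x\rvert}/2$ | $1$ | $\infty$ |
| $f(x)\propto e^{-x^4}$ | finite | $\infty$ |
| Uniform or discrete | $\infty$ | $\infty$ |

### 2.1 The Necessity of (E5)

Theorem 5.1(iii) of Almudevar (2022) asserts that, under (E1)–(E4), $b_n$ is strongly consistent only if (E5) holds. The proof treats $\sum_{i\le n}x_{it}u_i$ as a martingale of bounded variance whenever $d^2_{n,t}$ has a finite limit. That step requires the limit to be integrable.

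If consistency is required at a single parameter value, the assertion fails for every $F$. Take $p=1$, $\beta=0$, $x_1=1$ and $x_{n+1}=\rho v_n$, where $v_n=\sum_{i\le n}x_iy_i$. Then $v_{n+1}=v_n(1+\rho u_{n+1})$. For small $\rho>0$ this is a contraction in the sense of (A.1) below, so $\sum x_n^2<\infty$ and $b_n\to0$ a.s.

If consistency is required at all parameter values, Theorem 2.1 shows that for i.i.d. errors the assertion is correct exactly when $I(F)<\infty$. These examples do not affect the sufficiency of (E5).

### 2.2 Selecting Informative Observations

We describe informally why Theorem 2.2(ii) holds for Laplace errors and $\beta=(\alpha,\gamma)\in\mathbb R^2$. Take $m$ observations at the regressor $(0,R/\sqrt m)$. If the responses happen to be nearly equal, their mean has conditional standard error of order $m^{-1}$ instead of $m^{-1/2}$. This event is rare, but we can recognize it without knowing $\beta$. We therefore repeat the experiment until it occurs, increasing $R$ so quickly that the failed attempts are negligible.

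Next we measure $\gamma-\theta\alpha/R$ with far greater precision. The successful attempt now becomes a measurement of $\alpha$. It contributes about $\theta^2$ to the small eigenvalue, yet it determines $\alpha$ to within about $1/(\theta\sqrt m)$. We continue with summable values of $\theta$ and rapidly increasing $m$. To make least squares itself consistent, we also select attempts whose errors cancel those already accumulated.

## 3 Minimax Risk Under an Eigenvalue Constraint

Fix $1\le q<p$ and $\Lambda>0$. Consider all procedures consisting of a control law, a stopping time $\tau$ and an estimate $\hat\beta$ based on the data up to time $\tau$, such that
$$\tau<\infty\quad\text{and}\quad\lambda_q(A_\tau)\le\Lambda\qquad P_\beta\text{-a.s. for every }\beta.$$
If the design and sample size are nonrandom and $I(F)<\infty$, the van Trees inequality (Gill and Levit, 1995) bounds the maximum quadratic risk below by $q/(I(F)\Lambda)$. Feedback improves on this bound for every nonnormal law with finite Fisher information.

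**Theorem 3.1.** For every $F$, the infimum over these procedures satisfies
$$\inf\ \sup_\beta E_\beta\|\hat\beta-\beta\|^2=\frac{q}{K(F)\Lambda},$$
where $1/\infty=0$. The infimum is unchanged if we require $\hat\beta=b_\tau$.

## 4 Bounded Regressors and Exceptional Parameters

The regressors used for Theorem 2.2(ii) grow very quickly. For some laws, unbounded regressors cannot be avoided. For a positive continuous density $f$, put
$$\Phi(z)=\sup_{0<t\le1}\ t^{-2}\log^+\frac{f(z)^2}{f(z+t)f(z-t)}.$$

**Theorem 4.1.** Suppose $F$ has a positive continuous density and $E\Phi(u_1)^2<\infty$. Then the conclusion of Theorem 2.2(i) holds for every control law whose regressors are bounded by a constant.

This applies to $f(x)\propto e^{-x^4}$, for which $K(F)=\infty$ and $\Phi(z)=12z^2+2$. We do not determine the exact class of error laws for bounded regressors. In particular, Theorem 4.1 does not cover the Laplace law.

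Finally, the exceptional set in Theorem 2.2(i) can be nonempty, even for normal errors.

**Theorem 4.2.** Suppose $p\ge2$ and $F$ has support $\mathbb R$. For any $\Lambda,\epsilon>0$ there is a control law under which $b_n\to\beta$ $P_\beta$-a.s. for every $\beta$, and
$$P_0\Big(\sup_n\lambda_{p-1}(A_n)\le\Lambda\Big)\ge1-\epsilon.$$

## Appendix A. Proof of Theorem 2.1, with a Technical Lemma

Throughout the appendices, $u$ denotes a vector of errors of the appropriate length, $\mathbf 1$ a vector of ones, and $C$ a constant that may change between occurrences. Multiplying the regressors of a control law by $c>0$ reproduces under $\beta$ the responses originally obtained under $c\beta$. This multiplies $A_n$ by $c^2$ and divides the least squares error by $c$. We refer to it as *rescaling*.

We use Theorem 4.2 of Huber (1981): for every $F$,
$$I(F)=\sup_\psi\frac{(\int\psi'\,dF)^2}{\int\psi^2\,dF},$$
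where $\psi$ ranges over compactly supported $C^1$ functions with $\int\psi^2\,dF>0$. The next lemma is a form of a known fact (compare Port and Stone, 1974).

**Lemma A.1.** Suppose $I(F)=\infty$ and $\epsilon>0$. There are a function $\psi$ with $E\psi(u_1)=0$ and $E\psi(u_1)^2\le\epsilon^2$, and statistics $T_m$ on $\mathbb R^m$ with $T_m(y+t\mathbf 1)=T_m(y)+t$, such that
$$\sqrt m\,T_m(u)-m^{-1/2}\sum_{i\le m}\psi(u_i)\to0\quad\text{in }L_2.$$

*Proof.* Choose a compactly supported $C^1$ function $\psi$ with $E\psi'(u_1)=1$ and $E\psi(u_1)^2\le\epsilon^2$, and subtract its mean. Let $T_m(y)=\bar y+m^{-1}\sum_i\psi(y_i-\bar y)$. The displayed difference equals
$$\sqrt m\,\bar u\,\Big(1-\frac1m\sum_{i\le m}\int_0^1\psi'(u_i-t\bar u)\,dt\Big).$$
Since $\psi'$ is bounded and uniformly continuous, the bracket is bounded and tends to zero in probability. The variables $m\bar u^2$ are uniformly integrable, and the claim follows. ∎

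### A.1 Proof of Theorem 2.1(i)

Write $I=I(F)$. The derivative of $\sqrt f$ has squared $L_2$ norm $I/4$, so
$$\int\sqrt{f(y)f(y-s)}\,dy\ge1-Is^2/8.$$
Fix $M$, and modify the control law by using zero regressors from the first time at which $h^TA_nh$ would exceed $M$. Take $t>0$ so small that $\beta'=\beta+th\in O$ and $cM\le1$, where $c=It^2/8$.

We claim that, for any control law which always has $h^TA_nh\le M$, the laws of the first $n$ observations under $\beta$ and $\beta'$ have Hellinger affinity at least $1-cM$. Condition on the auxiliary variable and put $M_1=(h^Tx_1)^2$. Integrating over $y_1$ and using induction on $n$, we bound the affinity below by
$$(1-cM_1)\big(1-c(M-M_1)\big)\ge1-cM.$$
The total variation distance is therefore at most $\sqrt{2cM}$.

The event $G_n=\{h^TA_nh\le M,\ \|\hat\beta_n-\beta\|<t\|h\|/2\}$, defined from the original law, has the same probability under the original and modified laws. By consistency,
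$$P_\beta(G_n)\to P_\beta\big(\sup_nh^TA_nh\le M\big),\qquad P_{\beta'}(G_n)\to0.$$
So the first limit is at most $\sqrt{2cM}$. Let $t\to0$, and then $M\to\infty$. ∎

### A.2 Proof of Theorem 2.1(ii)

First let $p=1$. Take $m$ observations at the regressor $\delta/\sqrt m$. They add $\delta^2$ to $A_n$, and the estimate $\sqrt m\,T_m(y)/\delta$ has error $\sqrt m\,T_m(u)/\delta$. By Lemma A.1, we can make both the addition to $A_n$ and the mean square error as small as we please. Call such a group of observations a *probe*.

For all real $t$ we have $\big||1+t|^{1/2}-1-t/2\big|\le Ct^2$. Dominated convergence gives $E|1+\rho u_1|^{1/2}=1-\rho^2\sigma^2/8+o(\rho^2)$. Fix $\rho>0$ with
$$r=E|1+\rho u_1|^{1/2}<1.\tag{A.1}$$

Put $v_n=\sum_{i\le n}x_iu_i$, $x_1=1$ and $V_0=v_1$. Round $k\ge1$, starting after time $n$, has two parts.

1. Run a probe that adds at most $4^{-k}$ to $A_n$ and gives an estimate $\tilde\beta$ with conditional mean square error at most $4^{-k}(\lceil A_n\rceil+1)^{-2}$. Let $n'$ be its last time.
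2. Take one observation at $x_{n'+1}=\rho\tilde v_k$, where
$$\tilde v_k=\sum_{i\le n'}x_i(y_i-x_i\tilde\beta)=v_{n'}-A_{n'}(\tilde\beta-\beta).$$

Let $V_k=v_{n'+1}$. Both $v_{n'}-V_{k-1}$ and $\tilde v_k-V_{k-1}$ have second moments at most $C4^{-k}$. Hence
$$V_k=V_{k-1}(1+\rho u_{n'+1})+e_k,\qquad Ee_k^2\le C4^{-k}.$$
By (A.1), $E|V_k|^{1/2}\le rE|V_{k-1}|^{1/2}+C2^{-k/2}$. It follows that $\sum_k|V_k|^{1/2}<\infty$ a.s., and therefore that $\sum_k\tilde v_k^2<\infty$ and $\sum_nx_n^2<\infty$ a.s.

The conditional variances of the increments of $v_n$ are thus summable, so $v_n$ converges a.s. Its limit is $\lim_kV_k=0$. Since $A_n\ge1$, we have $b_n-\beta=v_n/A_n\to0$.

For general $p$, interleave $p$ copies of this law, one on each coordinate axis. Then $A_n$ is diagonal, and for $n\ge p$ conditions (E3) and (E4) hold with $g(x)=x$. ∎

## Appendix B. Proof of Theorem 2.2, with Technical Lemmas

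### B.1 Proof of Theorem 2.2(i)

Give $\beta$ the standard normal prior, and let $P$ be the joint law. The posterior density at time $n$ is proportional to
$$e^{-\|\beta\|^2/2}\prod_{i\le n}f(y_i-x_i^T\beta).$$
Let $e$ be a measurably chosen unit eigenvector for $\lambda_1(A_n)$. Let $\pi$ be the conditional density of $t=e^T\beta$, given the data and the component of $\beta$ orthogonal to $e$. By (2.1),
$$\pi(t+s)\pi(t-s)\ge\pi(t)^2e^{-J_ns^2},\qquad0<s\le1,\tag{B.1}$$
with $J_n=1+K(F)\lambda_1(A_n)$. The inequality of arithmetic and geometric means gives
$$1\ge2\pi(t)\int_0^1e^{-J_ns^2/2}\,ds\ge\pi(t)J_n^{-1/2}.$$
A ball of radius $\epsilon$ meets each line in length at most $2\epsilon$. Hence
$$P\big(\|\hat\beta_n-\beta\|\le\epsilon,\ J_n\le M\big)\le2\epsilon\sqrt M.$$

Let $G=\{\beta\in O,\ \sup_n\lambda_1(A_n)<\infty\}$. By consistency and dominated convergence,
$$P(G)\le2\epsilon\sqrt M+\limsup_nP(G,\ J_n>M).$$
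The sequence $J_n$ is bounded in probability on $G$. Letting $\epsilon\to0$ and then $M\to\infty$ gives $P(G)=0$, and Fubini's theorem completes the proof. ∎

### B.2 Informative Blocks

A *block* is a pair $(a,H)$, where $a\in\mathbb R^m$ is a unit vector with $a_1\ne0$, and $H\subset\mathbb R^m$ is a Borel set with $H+\mathbb Ra=H$ and $P(u\in H)>0$. If $y=ta+u$, then $y\in H$ if and only if $u\in H$. This event can therefore be observed without knowing $t$.

**Lemma B.1.**

(i) For $0<\kappa<K(F)$ there is a block with $E[(a^Tu)^2\mid u\in H]\le1/\kappa$.

(ii) If $K(F)=\infty$, then for any $\mu\in\mathbb R$ and $\epsilon>0$ there is a block with $E[(a^Tu-\mu)^2\mid u\in H]\le\epsilon$.

*Proof.* Steps 1–5 prove (i), and Step 6 proves (ii).

*Step 1: infinite Fisher information.* Apply Lemma A.1 with $\epsilon<\sigma$. Let $a=m^{-1/2}\mathbf 1$ and
$$H=\{y:\sqrt m\,|\bar y-T_m(y)|\le\epsilon\}.$$
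The pair $(\sqrt m\,\bar u,\sqrt m\,T_m(u))$ converges in law, with uniformly integrable squares, to a centered normal pair $(G,G')$ with $EG^2=\sigma^2$ and $EG'^2\le\epsilon^2$. The difference $D=G-G'$ is nondegenerate.

Write $G'$ as a multiple of $D$ plus an independent variable. This shows that conditioning on $|D|\le\epsilon$ does not increase the second moment of $G'$. Thus
$$E[(a^Tu)^2\mid u\in H]\to E[G^2\mid|D|\le\epsilon]\le4\epsilon^2,$$
which proves (i) when $I(F)=\infty$.

In Steps 2–5 we assume $I(F)<\infty$. Then $\int|f'|\le I(F)^{1/2}$, so $f$ is bounded and vanishes at infinity. Also $\int f'^2<\infty$, so $f$ is Hölder continuous of order $1/2$. When $f(z)>0$, define
$$\Delta_z(t)=\log\frac{f(z)^2}{f(z+t)f(z-t)}\in(-\infty,\infty].$$
Put $\nu=1/2$ if $K(F)<\infty$, and $\nu=2$ otherwise. By (2.1) in the first case, and Hölder continuity in the second,
$$\Delta_z(t)\le C_z|t|^{1/\nu}\quad\text{near }t=0.\tag{B.2}$$
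Fix $\kappa_1$ with $2\nu\kappa<\kappa_1<K(F)$.

*Step 2: a point of high curvature.* Either $f$ has a zero, or $\log f(x)+\kappa_1x^2/2$ is not convex. In both cases there are a number $\ell$ and a compact interval such that $f(x)e^{\kappa_1x^2/2-\ell x}$ is larger at some interior point than at both endpoints. In the first case, use the zero as one endpoint and take $|\ell|$ large, of the appropriate sign. In the second, let $\ell$ be the slope of a chord that violates convexity.

At an interior maximum $z$ we have $f(z)>0$ and, for some $s_0,B>0$,
$$\Delta_z(t)\ge\kappa_1t^2\quad(|t|\le s_0),\qquad\Delta_z(t)\ge-B\quad(t\in\mathbb R).\tag{B.3}$$

*Step 3: making the minimum global.* Consider finite sums
$$W(t)=\sum_j\Delta_{z_j}(a_jt),\qquad a_j>0,$$
with *weight* $c=\sum_ja_j^2$. Call $r>0$ *attainable* if some such sum satisfies $W(t)>0$ for all $t\ne0$, and $W(t)\ge rct^2$ on an interval $|t|\le\delta$. Such a $W$ is continuous in the extended sense and tends to infinity, so it is bounded away from zero outside each neighborhood of $0$.

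Let $z_0$ be the largest maximizer of $f$. Then $\Delta_{z_0}(t)>0$ for $t\ne0$. By (B.3), the sum $\Delta_z+N\Delta_{z_0}$, for a large integer $N$, shows that some $r>0$ is attainable.

Suppose that $W$ attains $r$. Put $\eta=s_0^2/(2B)$ and $\bar a=(\eta Nrc)^{1/2}$, and consider
$$W'(t)=NW(t)+\Delta_z(\bar at).$$
Its weight is $Nc(1+\eta r)$. For large $N$ we have $s_0/\bar a\le\delta$, and the following bounds hold.

- If $|t|\le s_0/\bar a$, then $W'(t)\ge Nrc(1+\eta\kappa_1)t^2$.
- If $s_0/\bar a\le|t|\le\delta$, then $NW(t)\ge Nrcs_0^2/\bar a^2=2B$, so $W'(t)\ge B$.
- If $|t|\ge\delta$, then again $NW(t)\ge2B$, so $W'(t)\ge B$.

Hence $r'=r(1+\eta\kappa_1)/(1+\eta r)$ is attainable. Since
$$\frac1{r'}-\frac1{\kappa_1}=\frac1{1+\eta\kappa_1}\Big(\frac1r-\frac1{\kappa_1}\Big),$$
iteration gives attainable values tending to $\kappa_1$. Fix a sum $W$, of weight $c$, that attains some $r>2\nu\kappa$.

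*Step 4: concentration on a line.* The function $e^{-W(t)}$ is at most $Cf(z_1+a_1t)$, so $\int(1+t^2)e^{-W}\,dt<\infty$. Let $Y_N=\int e^{-NW}\,dt$, and let $\pi_N$ be the law with density $e^{-NW}/Y_N$. By (B.2), $Y_N\ge N^{-\nu}/C$. Jensen's inequality gives
$$\int W\,d\pi_N\le\log(Y_{N-1}/Y_N),\qquad N\ge2.$$
The sum of these terms up to $N$ is at most $\nu\log N+C$. Therefore $\liminf_NN\int W\,d\pi_N\le\nu$.

The integral of $t^2$ over $|t|>\delta$ with respect to $\pi_N$ is exponentially small in $N$. On $|t|\le\delta$ we have $t^2\le W(t)/(rc)$. So for some $N$,
$$2Nc\int t^2\,d\pi_N<1/\kappa.\tag{B.4}$$

*Step 5: the block.* Let $z^*\in\mathbb R^m$ list each $z_j$ exactly $2N$ times. In the corresponding positions, let $\tilde a$ list $a_j$ and $-a_j$, each $N$ times. Then $\tilde a\perp z^*$ and $\|\tilde a\|^2=2Nc$. The product density $f_m$ satisfies
$$f_m(z^*+t\tilde a)=f_m(z^*)e^{-NW(t)}.$$
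Put $a=\tilde a/\|\tilde a\|$ and, for $z'\perp a$, define
$$Q_j(z')=\int t^jf_m(z'+ta)\,dt,\qquad j=0,2.$$
By (B.4), $Q_2(z^*)<Q_0(z^*)/\kappa$.

Both functions are continuous. Indeed, their integrands are continuous in $z'$ and are dominated by $C(1+t^2)f(z'_1+ta_1)$, whose integral is continuous in $z'$, so generalized dominated convergence applies. Hence $Q_2<Q_0/\kappa$ on a ball $O$ about $z^*$ in $a^\perp$. With $H=O+\mathbb Ra$,
$$E[(a^Tu)^2\mid u\in H]=\frac{\int_OQ_2}{\int_OQ_0}<\frac1\kappa.$$

*Step 6: a prescribed bias.* Let $0<\delta\le1/2$. By (i), choose a block for which $\xi=a^Tu$ satisfies $E[\xi^2\mid H]\le\delta^2$. Append $N$ further errors, and let $\zeta$ be their sum divided by $\sqrt N$. Put
$$a'=(a,N^{-1/2}\mathbf 1)/\sqrt2,\qquad H'=\{u\in H,\ |\zeta-\xi-\sqrt2\mu|\le\delta\}.$$
The set $H'$ is invariant under translation along $a'$. On $H'$, the quantity $(\xi+\zeta)/\sqrt2$, which is the inner product of $a'$ with the full error vector, differs from $\mu$ by at most $\sqrt2|\xi|+\delta$.

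Let $\phi(t)$ be the $N(0,\sigma^2)$ probability of the interval of radius $\delta$ about $t+\sqrt2\mu$. As $N\to\infty$, the central limit theorem gives
$$P(H'\mid H)\to E[\phi(\xi)\mid H]>0,\qquad E[\xi^2\mid H']\to\frac{E[\xi^2\phi(\xi)\mid H]}{E[\phi(\xi)\mid H]}.$$
We have $\phi\le C\delta$ everywhere and $\phi\ge\delta/C$ on $[-1,1]$, with $C$ depending only on $\mu$ and $\sigma$. Also $P(|\xi|\le1\mid H)\ge3/4$. The last limit is therefore at most $C\delta^2$, and a small $\delta$ proves (ii). ∎

### B.3 A Control Scheme

Write $\beta=(\alpha,\gamma)$ and $x_n=(x_n',s_n)$, with $\gamma$ and $s_n$ scalar, and put $D_n=(\sum_{i\le n}s_i^2)^{1/2}$. The scheme has parameters $\iota\in\{0,1\}$, $L\ge1$, numbers $0<\theta_k\le1$ and unit vectors $c_k\in\mathbb R^{p-1}$.

The first $p-1$ regressors are $(\iota e_i,0)$, where the $e_i$ are the coordinate vectors. Put $n_0=p-1$ and $w_1=0\in\mathbb R^{p-1}$. In stage $k\ge1$, every regressor is a multiple of $(w_k,1)$. To *run* a unit vector $a\in\mathbb R^m$ after time $n$ means to use
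$$x_{n+i}=Ra_i(w_k,1)\quad(1\le i\le m),\qquad R=\frac{L(n+m)^4(1+D_n)}{|a_1|}.$$
Stage $k$ proceeds as follows.

1. Run $a=(1)$. We call this single observation the *pilot*.
2. Choose a block $(a,H)$ from a countable family, using the data so far. Run $a$ repeatedly until the response vector of a run lies in $H$.
3. Let $n_k$ be the time at which that run ends and $R_k$ its value of $R$. Set $w_{k+1}=w_k-\theta_kc_k/R_k$.

Put $\gamma_k=\gamma+w_k^T\alpha$. A run has response vector $R\gamma_ka+u$, so its acceptance depends only on its own errors. Each stage therefore ends a.s. Given the past up to the pilot, the errors of the accepted run have the law of $u$ conditioned on $H$. Let $\xi_k$ be their inner product with $a$. The definitions give
$$\gamma_k-\gamma_{k+1}=\theta_kc_k^T\alpha/R_k,\qquad R_k\le D_{n_k},\qquad\|w_k\|\le\sum_j\frac1{Ln_j^4}\le\frac1L,\tag{B.5}$$
and, by considering the first observation of the current run,
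$$D_n\ge Ln^4(1+D_{n_{k-1}}),\qquad n_{k-1}<n\le n_k.\tag{B.6}$$

Let $Z_k$ be the matrix with rows $(x_i'-s_iw_k)^T$ for $i\le n_{k-1}$, followed by zero rows. Throughout stage $k$, the data so far satisfy
$$y=Z_k\alpha+s\gamma_k+u.$$
Put $M_k=Z_k^TZ_k$, $S_k=Z_k^Tu$ and $g_k=(s_1,\ldots,s_{n_k},0,\ldots)^T/R_k$. Then
$$Z_{k+1}=Z_k+\theta_kg_kc_k^T,\qquad S_{k+1}=S_k+\theta_k(g_k^Tu)c_k.\tag{B.7}$$

Let $U=(\sum_iu_i^2/i^2)^{1/2}$. Then $EU^2<\infty$, and $\|(u_1,\ldots,u_n)\|\le nU$ for all $n$. The vector $g_k$ equals $a$ on the accepted run, and the rest of it has norm at most $1/(Ln_k^4)$. Consequently
$$\|g_k\|\le2,\qquad|g_k^Tu-\xi_k|\le U/(Ln_k^3).\tag{B.8}$$

The next lemma is deterministic, and holds for any rule of accepting runs.

**Lemma B.2.** Let $n_{k-1}<n\le n_k$. Then $\lambda_{p-1}(A_n)\le\|Z_k\|^2$. If the singular values of $Z_k$ lie in $[1/2,3/2]$, then $A_n$ is nonsingular and
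$$\|b_n-\beta\|\le(1+L^{-1})\|M_k^{-1}S_k\|+\frac{C(U+\|S_k\|)}{Ln^3},$$
where $C$ is an absolute constant.

*Proof.* The vectors $(v,-w_k^Tv)$ form a subspace of dimension $p-1$. Each has norm at least $\|v\|$, and the quadratic form of $A_n$ takes the value $\|Z_kv\|^2$ on it. The Courant–Fischer theorem gives the first assertion.

Let $(\delta,\eta)$ be the least squares error for $(\alpha,\gamma_k)$, so that $b_n-\beta=(\delta,\eta-w_k^T\delta)$. Using the first $n$ observations, put $h=Z_k^Ts/D_n$ and $\zeta=s^Tu/D_n$. The normal equations become
$$(M_k-hh^T)\delta=S_k-h\zeta,\qquad D_n\eta=\zeta-h^T\delta.$$
We have $|\zeta|\le nU$. Since $n\ge2$, (B.6) gives $\|h\|\le3/(2Ln^4)<1/10$. The eigenvalues of $M_k-hh^T$ thus exceed $1/5$, so the equations have a unique solution. Moreover, both $\|\delta-M_k^{-1}S_k\|$ and $|\eta|$ are at most $C(U+\|S_k\|)/(Ln^3)$. The bound on $w_k$ in (B.5) completes the proof. ∎

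### B.4 Proof of Theorem 2.2(ii)

Take $\iota=L=1$ and $\theta_k=1/(8k^2)$, and let $c_k$ cycle through $e_1,\ldots,e_{p-1}$. The singular values of $Z_1$ all equal $1$. By (B.7) and (B.8),
$$\|Z_k-Z_1\|\le2\sum_j\theta_j<1/2.$$
Lemma B.2 now gives $\lambda_{p-1}(A_n)\le9/4$ for all $n$, and nonsingularity for $n\ge p$. After rescaling, it remains only to arrange that $S_k\to0$ a.s.

In stage $k$ we choose an integer $\mu_k$, specified below. We then use a block from Lemma B.1(ii) with $\mu=\mu_k$ and $\epsilon=k^{-6}$. However the $\mu_k$ are chosen, $\sum_kk^4E(\xi_k-\mu_k)^2<\infty$, so
$$k^2|\xi_k-\mu_k|\to0\quad\text{a.s.}\tag{B.9}$$

We first estimate $S_k$ from the data. The pilot of stage $k$, taken at time $n=n_{k-1}+1\ge k$, gives $\hat\gamma_k=y_n/s_n$, with
$$|\hat\gamma_k-\gamma_k|\le\frac U{k^3(1+D_{n_{k-1}})}.\tag{B.10}$$
The responses $y$ of the accepted run give
$$\tilde\gamma_k=(a^Ty-\mu_k)/R_k=\gamma_k+(\xi_k-\mu_k)/R_k.$$
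Define $t_k=R_k(\tilde\gamma_k-\hat\gamma_{k+1})/\theta_k$. By (B.5), (B.9) and (B.10),
$$|t_k-c_k^T\alpha|\le8k^2\big(|\xi_k-\mu_k|+Uk^{-3}\big)\to0\quad\text{a.s.}$$
For $k\ge p$, the quantities
$$\hat\alpha_k=\sum_{j=k-p+1}^{k-1}t_jc_j,\qquad\hat S_k=Z_k^T(y-Z_k\hat\alpha_k-s\hat\gamma_k)$$
are known once the pilot of stage $k$ has been observed. We have $\hat\alpha_k\to\alpha$ and $\|Z_k^Ts\|\le\frac32D_{n_{k-1}}$. Together with (B.10), this gives
$$\hat S_k-S_k=M_k(\alpha-\hat\alpha_k)+Z_k^Ts\,(\gamma_k-\hat\gamma_k)\to0\quad\text{a.s.}$$

Let $\mu_k=0$ for $k<p$. For $k\ge p$, let $\mu_k$ be the integer part of $-c_k^T\hat S_k/\theta_k$. By (B.7),
$$c_k^TS_{k+1}=c_k^T(S_k-\hat S_k)+(c_k^T\hat S_k+\theta_k\mu_k)+\theta_k(g_k^Tu-\mu_k).$$
The first term tends to zero. The second is at most $\theta_k$ in absolute value. The third tends to zero by (B.8) and (B.9).

Stage $k$ changes no other coordinate of $S_k$, and every coordinate is treated once in each $p-1$ consecutive stages. Hence $S_k\to0$ a.s., and Lemma B.2 gives $b_n\to\beta$.

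Finally, $t_k-c_k^T\alpha$ and $\hat\gamma_k-\gamma_k$ are functions of the errors and the regressors alone. By induction, $\hat S_k$, $\mu_k$ and all the regressors are functions of the errors alone. The same is then true of $b_n-\beta$. ∎

## Appendix C. Proof of Theorem 3.1

**Lemma C.1.** Let $\pi=e^{-W}$ be a positive probability density on $\mathbb R$, with $Jt^2/2-W(t)$ convex. Then $I(\pi)\le J$, with equality only if $\pi$ is normal. Moreover, $\int(t-t_0)^2\pi(t)\,dt\ge1/J$ for every $t_0$.

*Proof.* The density is locally Lipschitz, and $\chi=J\,dt-dW'$ is a nonnegative measure. Since $\pi$ is integrable, there are points of differentiability $a\to-\infty$ and $b\to\infty$ with $\pi'(a)\ge0\ge\pi'(b)$. Integration by parts gives
$$\int_a^bW'^2\pi\,dt=\pi'(b)-\pi'(a)+\int_a^b\pi\,dW'\le J-\int_a^b\pi\,d\chi.$$
Thus $I(\pi)\le J$, and equality forces $\chi=0$, so that $W$ is quadratic. The last assertion follows from the Cramér–Rao inequality for a location family. ∎

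*Proof of Theorem 3.1.* For the lower bound we may assume $K=K(F)<\infty$. Give $\beta$ a centered normal prior with variance $s^2$ in every direction. The posterior at time $\tau$ is proportional to the prior density times $\prod_{i\le\tau}f(y_i-x_i^T\beta)$.

Take orthonormal eigenvectors for the $q$ smallest eigenvalues of $A_\tau$. On each line parallel to one of them, the conditional posterior density satisfies the hypothesis of Lemma C.1 with $J=s^{-2}+K\Lambda$. The Bayes risk is therefore at least $q/(s^{-2}+K\Lambda)$. Let $s\to\infty$.

For the upper bound, first let $p=q+1$, and fix $0<\kappa<K(F)$. Use the scheme of Section B.3 with $\iota=0$, $\theta_k=1$ and $c_k=e_k$ for $k\le q$. In each of these stages use the block of Lemma B.1(i). Stop after the pilot of stage $q+1$. By (B.7),
$$Z_{q+1}=[g_1\ \cdots\ g_q],\qquad S_{q+1}=(g_1^Tu,\ldots,g_q^Tu)^T.$$
The accepted runs occupy disjoint sets of times, so $Z_{q+1}$ is within $\sqrt q/L$ of a matrix with orthonormal columns. Also $E\xi_k^2\le1/\kappa$. By (B.8) and Lemma B.2, as $L\to\infty$,
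$$\lambda_q(A_\tau)\le1+O(L^{-1}),\qquad E\|b_\tau-\beta\|^2\le q/\kappa+O(L^{-1}),$$
with nonrandom constants that do not depend on $\beta$.

If $p>q+1$, apply this to the first $q+1$ coordinates, and measure each remaining coordinate once with a regressor of length $L$ on its axis. The design matrix is then block diagonal, so the bound on $\lambda_q$ persists, and the risk increases by $O(L^{-2})$.

Rescale so that $\lambda_q(A_\tau)\le\Lambda$. Then let $L\to\infty$ and $\kappa\uparrow K(F)$. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

### D.1 Proof of Theorem 4.1

By rescaling, assume $\|x_n\|\le1$. In the notation of Section B.1, inequality (B.1) now holds at the true value of $t$ with
$$J_n=1+\sum_{i\le n}\Phi(u_i)(x_i^Te)^2.$$
This is all that the argument there uses, so it suffices to show that $J_n$ is bounded in probability on $G$. Put $\bar\Phi=E\Phi(u_1)$, $\tilde A_n=\mathrm{Id}+A_n$, and
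$$Y_n=\tilde A_n^{-1/2}\Big(\sum_{i\le n}(\Phi(u_i)-\bar\Phi)x_ix_i^T\Big)\tilde A_n^{-1/2}.$$
With the Frobenius norm, $J_n\le1+(\bar\Phi+\|Y_n\|_F)(1+\lambda_1(A_n))$.

The conditional mean of $Y_n$, given $\beta$ and the past, is $BY_{n-1}B^T$, where $B=\tilde A_n^{-1/2}\tilde A_{n-1}^{1/2}$ has operator norm at most $1$. So $Y_n$ is nonexpansive in the sense of Almudevar (2022, Section 4), and
$$E\|Y_n\|_F^2\le E\|Y_{n-1}\|_F^2+\operatorname{var}(\Phi(u_1))\,E\ell_n^2,\qquad\ell_n=x_n^T\tilde A_n^{-1}x_n.$$
By the Sherman–Morrison formula,
$$\ell_n^2\le\|\tilde A_n^{-1}x_n\|^2\le\operatorname{trace}\big(\tilde A_{n-1}^{-1}-\tilde A_n^{-1}\big).$$
Hence $\sum_n\ell_n^2\le p$ and $\sup_nE\|Y_n\|_F^2<\infty$, as required. ∎

### D.2 Proof of Theorem 4.2

Use the parameters of Section B.4, with three changes.

1. Multiply each $c_k$ by an independent fair sign, drawn at the start of stage $k$.
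2. In stage $k$ use $a=(1)$, and accept a run when its response is within $1$ of $\mu_k=-c_k^TZ_k^Ty/\theta_k$.
3. As soon as $|y_n|>C_0n^{2/3}$, abandon the scheme and cycle through the coordinate vectors of $\mathbb R^p$ forever.

If the scheme is abandoned, then $b_n\to\beta$ by the strong law of large numbers. Until then, $\lambda_{p-1}(A_n)\le9/4$ as before.

If $\gamma_k=0$, the responses in stage $k$ are the errors, so each run is accepted with a fixed positive probability. If $\gamma_k\ne0$, they satisfy $|y_n|\ge n^4|\gamma_k|-nU$. Thus, a.s., either the scheme is abandoned or every stage ends.

Suppose $\beta=0$. The probability of abandonment is at most $\sigma^2C_0^{-2}\sum_nn^{-4/3}$, which is less than $\epsilon$ for large $C_0$. If the scheme continues, then $Z_k^Ty=S_k$, and (B.7) and (B.8) give
$$c_k^TS_{k+1}=\theta_k(g_k^Tu-\mu_k)\to0.$$
So $S_k\to0$, and $b_n\to0$ by Lemma B.2.

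Suppose $\beta\ne0$. We show that the scheme is abandoned a.s. If it is not, the pilot of stage $k+1$ gives
$$|\gamma_{k+1}|\le\frac{C_0+U}{k^3R_k}\qquad\text{for all }k.\tag{D.1}$$
If $\alpha=0$, this contradicts $\gamma_{k+1}=\gamma\ne0$.

If $\alpha_j\ne0$ for some $j$, consider the stages with $c_k=\pm e_j$. The value of $\gamma_k$ is determined before the sign is drawn, so $\gamma_kc_k^T\alpha\le0$ with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, this occurs infinitely often. Whenever it does, (B.5) gives
$$|\gamma_{k+1}|\ge\frac{|\alpha_j|}{8k^2R_k},$$
which contradicts (D.1) for large $k$. Rescaling replaces $9/4$ by $\Lambda$. ∎
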